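# Learning Metrics Without Paying for the Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a metric from ranked triplets is a convex problem over the cone of positive definite (PD) matrices. The COMET algorithm of Atzmon, Shalit and Chechik solves it with cheap steps that never leave the cone. Its convergence theorem, however, concerns an objective shifted by $\kappa I$. It needs order $d(M^1+\alpha d/\kappa^2+\beta)/\beta^*$ steps to halve the error, where $d$ is the dimension, $M^1$ measures the data, $\alpha$ and $\beta$ weight the barrier and the regularizer, and $\beta^*$ is the strong convexity parameter.

We give an algorithm, REMET, that minimizes the unshifted objective for every $\alpha\ge0$ and keeps its iterates PD. Up to logarithms, it halves the error for the cost of $d(1+\sqrt{M^1/\beta^*})$ COMET steps. The barrier term disappears, and the data term is replaced by its square root. Compared with accelerated variance-reduced proximal methods, REMET spends the same work on the data and nearly a factor $\sqrt d$ less on the cone in the worst case. We also prove that every descent method restricted to row-column updates must pay a power of $1/\alpha$.

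**Keywords:** Metric learning, Positive definite matrix, Acceleration, Low-rank updates

## 1. Introduction

A learned similarity $x^\top Wy$ defines an embedding of the data when $W$ is PD. In high dimension, keeping $W$ inside the cone can cost far more than reading the data. Proximal methods pay for an eigendecomposition at every iteration. Methods that stay inside the cone avoid this expense, but their guarantees deteriorate near its boundary.

Atzmon et al. (2015) take the second approach, and change one row and column of $W$ at a time. Their main theorem replaces the objective $L(W)$ by $\tilde L(W)=L(W+\kappa I)$. Under uniform sampling, it guarantees error $\epsilon$ with probability $1-\rho$ after

$$\frac{d\,(M^1+\alpha d/\kappa^2+\beta)}{\beta^*}\,\log\frac{\tilde L(W^0)-\tilde L^*}{\epsilon\rho}\tag{1}$$

steps. The shift changes the solution unless $\kappa$ is at most the smallest eigenvalue of the optimal metric. That eigenvalue can be of order $\alpha$, and then (1) grows like $1/\alpha$.

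This paper describes *REsolvent METric learning* (REMET). It makes rank-two updates to an unconstrained matrix $Z$, and obtains the metric as a matrix function of $Z$. A round of $d$ sequential updates costs about as much as one matrix product. We show that a logarithmic number of rounds can replace a proximal step in an accelerated method, and can divide its worst-case condition number by $d$. The resulting bound needs no shift, depends at most logarithmically on $\alpha$, and allows $\alpha=0$ or $\beta=0$.

## 2. Related work

Log-determinant terms were used to keep a metric PD by Davis et al. (2007), and row-column updates were used for semidefinite programs by Wen et al. (2009). Later analyses of block descent dispense with a globally Lipschitz gradient (Lu, 2017; Chorobura and Necoara, 2024). Their constants involve curvature over a sublevel set, which for our problem includes that of the barrier. Garber (2026) obtains linear convergence with rank-two updates over the spectrahedron, at a rate that depends on the rank of the solution.

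A second line of work handles the cone by projections or proximal steps. Yang et al. (2017) use few projections, at the price of a sublinear rate. The strongest linear rate we know in the parameters considered here is that of mini-batch Katyusha (Allen-Zhu, 2017; Qian et al., 2019), our main comparison in Section 6. Interior-point methods (e.g., Song and Zhang, 2026) depend only logarithmically on conditioning but solve large Newton systems, so their bounds are not directly comparable.

Our construction uses several known ideas. The momentum comes from Katyusha, and the random snapshot from Kovalev et al. (2020). Subsampled models with a corrected gradient appear in Shamir et al. (2014), Milzarek et al. (2022) and Traoré et al. (2023). Closest to our analysis, Wang et al. (2017) and Yuan and Li (2023) study implicit mini-batch steps through algorithmic stability (Bousquet and Elisseeff, 2002). The inner solver is an inexact form of dual-free SDCA (Shalev-Shwartz, 2016). It uses sinc quadrature (Stenger, 1993), low-rank updates of rational matrix functions (Bernstein and Van Loan, 2000), and matrix inversion with look-ahead (Sankowski and Mucha, 2010). Our contribution is an accelerated iteration in which two samples of different sizes make these tools yield the bound (7) below.

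## 3. The learning setup

We are given $T$ triplets $(\mathbf q_t,\mathbf p_t^+,\mathbf p_t^-)$ in $\mathbb R^d$. Put $\Delta\mathbf p_t=\mathbf p_t^--\mathbf p_t^+$ and $A_t=\frac12(\mathbf q_t\Delta\mathbf p_t^\top+\Delta\mathbf p_t\mathbf q_t^\top)$, and discard triplets with $A_t=0$. Matrix norms and inner products are Frobenius. We minimize

$$L(W)=\underbrace{\sum_{t=1}^T\phi_t(\langle A_t,W\rangle)}_{\ell(W)=\sum_t\ell_t(W)}+\underbrace{\langle E,W\rangle+\frac\beta2\|W\|^2-\alpha\log\det W}_{h(W)},\tag{2}$$

with $\alpha,\beta\ge0$. For $\alpha=0$ the last term stands for the constraint $W\succeq0$. Each $\phi_t:\mathbb R\to\mathbb R$ is convex with a $\nu$-Lipschitz derivative. Atzmon et al. have $E=0$, and their theorem covers the squared hinge loss ($\nu=2$) and the log-loss ($\nu=1/4$). We write $f$ for $L$ without its last term.

Assume that $L$ has a minimizer $W^*$, and let $\Delta(W)=L(W)-L(W^*)$. We assume that a number $\mu>0$ is known such that

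$$\Delta(W)\ge\frac\mu2\|W-W^*\|^2\qquad\text{whenever }L(W)\le L(I).\tag{3}$$

Any strong convexity parameter of $L$ qualifies. If $\alpha>0$, such a $\mu$ exists even for $\beta=0$. Indeed, the minimizer is then unique, so the sublevel set in (3) is bounded. If $R$ bounds the spectral norm on it, $\mu=\beta+\alpha/R^2$ is valid.

Define
$$S=\nu\sum_t\|A_t\|^2,\qquad \pi_t=\nu\|A_t\|^2/S,\qquad K=S/\mu .$$
For unit-norm instances, Lemma 2 of Atzmon et al. supplies the constant $M^1=\max_i2\sum_t(\mathbf q_{ti}^2+\Delta\mathbf p_{ti}^2)$. Summing over $i$ shows that $S\le dM^1$ for both of their smooth losses.

A function is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz. Thus $\ell_t$ is $S\pi_t$-smooth. Write $D_g(P,Q)=g(P)-g(Q)-\langle\nabla g(Q),P-Q\rangle$. If $g$ is convex and $\Lambda$-smooth on the whole space, then (Nesterov, 2004, Theorem 2.1.5)

$$\frac1{2\Lambda}\|\nabla g(P)-\nabla g(Q)\|^2\le D_g(P,Q)\le\frac\Lambda2\|P-Q\|^2.\tag{4}$$

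We count exact arithmetic operations, with unit cost for elementary scalar functions, $\phi_t$, $\phi_t'$ and random draws. Fix $\omega\in(2,3]$ such that $n\times n$ products cost $O(n^\omega)$. Inverses and determinants then have the same cost (Bunch and Hopcroft, 1974). Suppose each instance has at most $\gamma d\ge1$ nonzero entries, and set
$$c=\min\{\gamma^2d^2,\ d^{\omega-1}\}.$$
Evaluating $n$ values $\langle A_t,W\rangle$, or a weighted sum of $n$ matrices $A_t$, costs $O(cn+d^\omega)$.

## 4. Learning a PD metric with implicit steps: REMET

REMET keeps a model $X$, a momentum matrix $Y$, and a snapshot $V$ at which $\nabla\ell$ is stored. Its parameters are
$$\tau=\min\Big\{\frac14,\sqrt{\frac d{32K}}\Big\},\qquad \theta=\min\Big\{\frac14,\sqrt{\frac dT}\Big\},\qquad b=\lceil d/\theta\rceil,\qquad N=\lceil256/\tau\rceil .$$
Let $m(Y')=\tau Y'+\theta V+(1-\tau-\theta)X$.

Each iteration draws two independent i.i.d. samples from $\pi$. The first, $t'_1,\dots,t'_b$, estimates the gradient at $X$:

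$$G=\nabla\ell(V)+\frac1b\sum_{i=1}^b\frac{\nabla\ell_{t_i'}(X)-\nabla\ell_{t_i'}(V)}{\pi_{t_i'}}.\tag{5}$$

The second, $t_1,\dots,t_d$, models the nonlinear part of the loss:

$$\hat Y=\arg\min_{Y'}\ \tau\langle G,Y'\rangle+\tau h(Y')+\frac\mu2\|Y'-Y\|^2+\frac1d\sum_{j=1}^d\frac{D_{\ell_{t_j}}(m(Y'),X)}{\pi_{t_j}}.\tag{6}$$

A linearized step generally requires $\tau=O(1/\sqrt K)$. The last term of (6) permits $\tau$ of order $\sqrt{d/K}$.

**Algorithm 1** One epoch of REMET

1. **input:** an objective of the form (2), a PD matrix $W_0$, $\mu$, and a precision parameter $U\ge2$.
2. **initialize:** $X,Y,V\leftarrow W_0$ and $\delta\leftarrow1/(8NU^3)$.
3. **for** $k=0,\dots,N-1$:
   - Record $X_k=X$. Draw the two samples and form $G$.
   - Compute $Y^+\succ\hat Y$ with $\|Y^+-\hat Y\|\le\delta$ (Appendix B).
   - Set $X^+=m(Y^+)$. Set $V^+=X$ with probability $\theta$, and $V^+=V$ otherwise.
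   - Replace $(X,Y,V)$ by $(X^+,Y^+,V^+)$.
4. **return** whichever of $W_0$ and $\frac1N\sum_kX_k$ has the smaller objective.

REMET starts at $I$ and repeats epochs. Very close to the optimum it applies the epoch to a rescaled objective, so that the required precision stops growing. The proof of Theorem 1 specifies this rescaling and the choice of $U$.

### 4.1 Taking the implicit step within the PD cone

The solution of (6) has the form $\psi(Z)$, where $\psi(z)=\frac12(z+\sqrt{z^2+4a})$ acts on eigenvalues and $a\ge0$. The matrix $Z$ is a known matrix plus a combination of the $d$ sampled $A_t$. We find the coefficients one at a time, so each step changes $Z$ by rank at most two.

We approximate $\psi$ by a short sum of resolvents $(Z-\mathrm iyI)^{-1}$ with $y>0$. These exist for every symmetric $Z$, so the cone imposes no bound on the step. We then round the answer upward in the semidefinite order. This can only decrease the barrier, so its curvature does not enter the error of the step. Appendices A and B give the details.

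**Convergence rate.** REMET reaches error $\epsilon$ with probability $1-\rho$ in $\lceil\log_2(\Delta(I)/(\epsilon\rho))\rceil$ epochs. An epoch has expected cost $O(\mathcal C(\Gamma))$, where

$$\boxed{\ \mathcal C(\Gamma)=c\,\big(T+\sqrt{TK}\big)+d^\omega\big(1+\sqrt{K/d}\big)\log^3\Gamma\ }\tag{7}$$

and
$$\Gamma=2+d+S+\alpha+\beta+\mu+1/\mu+\|\nabla f(0)\|+\min\{1/\alpha,1/\epsilon\}.$$
For fixed $\alpha>0$, the total cost is linear in $\log(1/\epsilon)$. Uniformly over $\alpha\in[0,1]$, it grows at most like $\log^4(1/\epsilon)$. Theorem 1 in Appendix C is the formal statement.

**The hinge loss.** Suppose $\beta>0$. Following Nesterov (2005), replace $[1+x]_+$ by $\max_{0\le y\le1}\{y(1+x)-\epsilon y^2/(2T)\}$. This lowers the objective by between $0$ and $\epsilon/2$, and gives $\nu=T/\epsilon$. Solving the smoothed problem to accuracy $\epsilon/2$ therefore solves the hinge problem to accuracy $\epsilon$. The bound (7) applies with $K=T\sum_t\|A_t\|^2/(\beta\epsilon)$.

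## 5. The limits of row-column descent

A sharper analysis of COMET's updates could not give (7), as long as those updates decrease the objective. Proposition 5 in Appendix D gives an instance with $d=K=2$ and a starting point from which every such method needs $\alpha^{-1/4}/50$ updates to halve the error. This holds for all directions, step sizes and orders of the features. In particular, it holds for exact block minimization.

## 6. Computational complexity

A COMET step costs $O(\gamma^2dT+d^2)$. Already with $\omega=3$, (7) is at most a constant times this cost multiplied by $d(1+\sqrt{K/d})\log^3\Gamma$. Since $K/d\le M^1/\mu$, the factor in front of the logarithm in (1) improves, at $\mu=\beta^*$, as follows:

$$d\,\frac{M^1+\alpha d/\kappa^2+\beta}{\beta^*}\quad\longrightarrow\quad O\Big(d\Big(1+\sqrt{M^1/\beta^*}\Big)\log^3\Gamma\Big).$$

Table 1 includes stronger baselines. Let $K_0=\frac\nu\mu\max_{\|H\|=1}\sum_t\langle A_t,H\rangle^2$, so that $K_0\le K$. With batches of size $n$, Katyusha halves the error in $O(T/n+\sqrt{K_0}+\sqrt{TK}/n)$ proximal steps (Qian et al., 2019). We optimize $n$ and charge only $d^\omega$ per proximal step. We also include the combination of accelerated SDCA (Shalev-Shwartz and Zhang, 2016) with fast eigendecomposition updates (Gu and Eisenstat, 1994).

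| Method | Cost of halving the error |
|---|---|
| COMET (shifted objective) | $(\gamma^2d^2T+d^3)(M^1+\alpha d/\kappa^2+\beta)/\mu$ |
| Accelerated proximal gradient | $(cT+d^\omega)(1+\sqrt{K_0})$ |
| Accelerated SDCA with eigen-updates ($\mu=\beta$) | $d^2(T+\sqrt{TK})$ |
| Mini-batch Katyusha | $c(T+\sqrt{TK})+d^\omega(1+\sqrt{K_0})$ |
| **REMET** | $c(T+\sqrt{TK})+d^\omega(1+\sqrt{K/d})$ |

*Table 1: Upper bounds for $T\ge d$, omitting constants and logarithms.*

In the worst case $K_0=\Theta(K)$, and for $K\ge d$ REMET reduces Katyusha's second term by a factor $\sqrt d$. The gain persists while $K_0\gg K/d$. When $K_0\ll K/d$, Katyusha's bound is at least as good.

The first regime includes problems that have a good metric of small norm. If $\|A_t\|=O(1)$ and some $H$ ranks half the triplets with unit margin, then $K_0=\Omega(K/\|H\|^2)$. So $\|H\|^2=o(d)$ suffices.

Two examples with $K_0=\Theta(K)$ improve on all other rows at once.

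- With classical arithmetic, $\gamma=d^{-1/2}$ and $T,K=\Theta(d^2)$, REMET costs $\tilde O(d^{3.5})$. Every other entry is $\Omega(d^4)$.
- With dense data, $\omega<3$ and $T,K=\Theta(d)$, REMET costs $\tilde O(d^\omega)$. Every other entry is $\Omega(\min\{d^{\omega+1/2},d^3\})$. A smaller exponent here would give a smaller exponent for approximate matrix multiplication (Proposition 6).

## 7. Summary

We showed that a PD metric can be learned at an accelerated linear rate, on the original objective, with at most logarithmic dependence on the barrier. The worst-case cost of enforcing the cone falls by nearly $\sqrt d$ relative to proximal methods. The guarantees are in exact arithmetic. We have not studied floating-point stability, empirical performance, or the group penalty of sparse COMET.

## Appendix A. Approximating the root and updating the resolvents

**Lemma A.1 (Rational approximation)** *Let $R\ge1$, $0\le4a\le R^2$ and $0<\eta\le1/2$. There are explicit real numbers $w,w_k$ and $y_k>0$, with $O(\log^2(R/\eta))$ indices $k$, such that*
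$$\tilde\psi(z)=\frac z2+w+\sum_kw_k\operatorname{Im}\frac1{z-\mathrm iy_k}\tag{8}$$
*satisfies $|\tilde\psi-\psi|\le\eta$ on $[-R,R]$.*

**Proof** Put $v=\sqrt{z^2+4a}\le2R$ and $\xi=1/\log(20R/\eta)\le1$. Consider
$$\Sigma(v)=\frac{2\xi}\pi\sum_{k\in\mathbb Z}\frac{v^2e^{k\xi}}{v^2+e^{2k\xi}}.$$
It vanishes at $v=0$. For $v>0$ it equals $\frac{v\xi}\pi\sum_k\operatorname{sech}(k\xi-\log v)$. The Fourier transform of $\operatorname{sech}$ is $x\mapsto\pi\operatorname{sech}(\pi x/2)$, so Poisson summation gives
$$|\Sigma(v)-v|\le2v\sum_{j\ge1}\operatorname{sech}(\pi^2j/\xi)\le5ve^{-1/\xi}\le\eta/2.$$
Let $n=\lceil\xi^{-1}\log(10R^2/\eta)\rceil$. The terms with $|k|>n$ contribute at most $(1+v^2)e^{-n\xi}\le\eta/2$, and we drop them. With $y_k^2=4a+e^{2k\xi}$,
$$\frac{v^2e^{k\xi}}{v^2+e^{2k\xi}}=e^{k\xi}-\frac{e^{3k\xi}}{y_k}\operatorname{Im}\frac1{z-\mathrm iy_k}.$$
Substitute the truncated sum for $v$ in $\psi=(z+v)/2$. ∎

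**Lemma A.2 (A round of updates)** *Let $\tilde\psi$ have the form (8) with $p\ge1$ indices. Let a symmetric $Z$ and matrices $H_j=\mathbf x_j\mathbf y_j^\top+\mathbf y_j\mathbf x_j^\top$, $j=1,\dots,d$, be given, the latter by their vectors. At step $j$ we must report $\langle H_j,\tilde\psi(Z)\rangle$ and then add a real multiple of $H_j$ to $Z$. The multiple may depend on everything reported so far. Apart from choosing the multiples, all $d$ steps cost $O(pd^\omega)$.*

**Proof** For a run of $n$ consecutive steps, let $F$ have their $2n$ vectors as columns. We execute the run recursively, given the values at its start of
$$F^\top F,\qquad F^\top ZF,\qquad R^k=F^\top(Z-\mathrm iy_kI)^{-1}F.$$
If $n=1$, (8) gives the answer from their off-diagonal entries in $O(p)$ operations.

Otherwise split $F=[F_1\ F_2]$ and execute the first half. This replaces $Z$ by $Z'=Z+F_1\Theta F_1^\top$ for a known real symmetric $\Theta$. By the Woodbury identity, the second half needs
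$$F_2^\top ZF_2+(F_2^\top F_1)\Theta(F_1^\top F_2)\qquad\text{and}\qquad R^k_{22}-R^k_{21}\Theta(I+R^k_{11}\Theta)^{-1}R^k_{12}.$$
The inverse exists because $\det(I+R_{11}^k\Theta)=\det(Z'-\mathrm iy_kI)/\det(Z-\mathrm iy_kI)\ne0$.

These computations cost $O(pn^\omega)$. Since $\omega>1$, the whole recursion costs $O(pd^\omega)$. So does forming the initial matrices and the final $Z$. ∎

## Appendix B. Solving the implicit step

Divide (6) by $\lambda=\mu+\tau\beta$. Up to a constant, it becomes

$$\min_{Y'}\ \Omega(Y')-\langle C,Y'\rangle+\sum_{j=1}^d\chi_j(\langle\bar A_j,Y'\rangle),\qquad\Omega(Y')=\tfrac12\|Y'\|^2-a\log\det Y'.\tag{9}$$

Here $a=\tau\alpha/\lambda$, $C=(\mu Y-\tau G-\tau E)/\lambda$ and $\bar A_j=A_{t_j}/\|A_{t_j}\|$. Each $\chi_j$ is convex and $\frac1{32}$-smooth, since $\tau^2S/(\lambda d)\le1/32$. The function $\Omega$ includes the cone constraint and is $1$-strongly convex. Its conjugate $\Omega^*$ is therefore $1$-smooth, and $\nabla\Omega^*(Z)=\psi(Z)$.

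**Lemma B.1 (Implicit step)** *Let $0<\delta\le1$ and $J=2+d+a+\|C\|+\max_j|\chi_j'(0)|+1/\delta$. In expected $O(d^\omega\log^3J)$ operations we can compute a matrix $Y^+$ that always satisfies $Y^+\succ\hat Y$ and $\|Y^+-\hat Y\|\le\delta$.*

**Proof** For $u\in\mathbb R^d$ define
$$Z(u)=C-\sum_ju_j\bar A_j,\qquad Y(u)=\psi(Z(u)),\qquad v_j(u)=\chi_j'(\langle\bar A_j,Y(u)\rangle).$$
Optimality says that $\hat Y=Y(u^*)$ for $u_j^*=\chi_j'(\langle\bar A_j,\hat Y\rangle)$. The matrix $\sum_j(v_j(u)-u_j)\bar A_j$ is a subgradient of the objective (9) at $Y(u)$. Strong convexity thus gives
$$\|Y(u)-\hat Y\|\le\|v(u)-u\|_1.\tag{10}$$

*Bounding the range.* We have $\|Y(0)\|\le\|C\|+\sqrt{ad}\le J$ and $|v_j(0)|\le2J$. By (10), $\|\hat Y\|\le3J^2$, and so $|u_j^*|\le J^2$. Clip each $\chi_j'$ to $[-J^2,J^2]$. This preserves convexity, smoothness and the optimality condition at $\hat Y$, so (10) holds for the clipped problem too.

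From now on $|u_j|\le J^2$, and hence $\|Z(u)\|\le2J^3$. Put $\eta=\delta/(17d^3)$. Lemma A.1, at accuracy $\eta/\sqrt d$, gives $\tilde\psi$ with $O(\log^2J)$ terms such that $\|\tilde\psi(Z(u))-Y(u)\|\le\eta$ on this range.

*The iteration.* Start at $u=0$. At each step draw $j$ uniformly and replace $u_j$ by
$$\tilde v_j=\chi_j'(\langle\bar A_j,\tilde\psi(Z(u))\rangle).$$
Note that $|\tilde v_j-v_j|\le\eta$. Let
$$\mathcal D=D_{\Omega^*}(Z(u),Z(u^*)),\qquad\Upsilon=2\|u-u^*\|^2+\mathcal D,\qquad e_j=\langle\bar A_j,Y(u)-\hat Y\rangle.$$
Since $\Omega^*$ is $1$-smooth, step $j$ changes $\Upsilon$ by at most
$$2(\tilde v_j-u_j^*)^2-2(u_j-u_j^*)^2-(\tilde v_j-u_j)e_j+\tfrac12(\tilde v_j-u_j)^2.$$
Using $(x+y)^2\le2x^2+2y^2$ twice, this is at most
$$\big[6(v_j-u_j^*)^2-(v_j-u_j^*)e_j\big]-(u_j-u_j^*)^2+(u_j-u_j^*)e_j+\eta|e_j|+6\eta^2.$$
The bracket is nonpositive, because $\chi_j'$ is nondecreasing and $\frac1{32}$-Lipschitz. By (4),
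$$\sum_j(u_j-u_j^*)e_j=-\langle Z(u)-Z(u^*),Y(u)-\hat Y\rangle\le-\mathcal D-\tfrac12\|Y(u)-\hat Y\|^2.$$
Also $\sum_j\eta|e_j|\le\frac12d^2\eta^2+\frac12\|Y(u)-\hat Y\|^2$. Averaging over $j$ yields
$$\mathbb E\Upsilon^+\le\Big(1-\frac1{2d}\Big)\Upsilon+7d\eta^2.$$
Initially $\Upsilon\le3J^6$. After $O(\log J)$ rounds of $d$ steps, therefore, $\mathbb E\Upsilon\le15d^2\eta^2$. We draw the indices of each round in advance, so Lemma A.2 executes it in $O(d^\omega\log^2J)$ operations.

*Verification and rounding.* With probability at least $1/2$ we end with $\Upsilon\le30d^2\eta^2$. In that event $|u_j-u_j^*|\le4d\eta$, and (4) gives $\|Y(u)-\hat Y\|\le8d\eta$. Consequently
$$\|\tilde v-u\|_1\le6d^2\eta.$$
Compute $\tilde\psi(Z(u))$, test this inequality, and start again if it fails. The expected number of attempts is at most two.

When the test succeeds, (10) gives $\|\tilde\psi(Z(u))-\hat Y\|\le8d^2\eta$. Then $Y^+=\tilde\psi(Z(u))+9d^2\eta I$ satisfies $Y^+\succ\hat Y$ and $\|Y^+-\hat Y\|\le17d^{5/2}\eta\le\delta$. ∎

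## Appendix C. Convergence proofs

The main difficulty is that $\hat Y$ is fitted to only $d$ triplets, while its quality is measured on all $T$. We bound this discrepancy by stability, and pay for it with the slack in the convexity inequality used by the momentum.

**Theorem 1** *Let $L$ have the form (2), with $\alpha,\beta\ge0$, and satisfy (3). Let $\epsilon>0$ and $0<\rho<1$. REMET produces PD matrices $W^0=I,W^1,\dots$ with nonincreasing objective. Each epoch has expected cost $O(\mathcal C(\Gamma))$, with $\mathcal C$ and $\Gamma$ as in (7). Moreover,*
$$k\ge\log_2\frac{L(I)-L(W^*)}{\epsilon\rho}\quad\Longrightarrow\quad\operatorname{Prob}\big(L(W^k)-L(W^*)\le\epsilon\big)\ge1-\rho.$$

We begin with three lemmas. None of them uses (3), so in them $\mu>0$ is only a parameter.

**Lemma 2 (Stability)** *Let $\Psi$ be proper, closed and $\mu$-strongly convex. Let $g_1,\dots,g_T$ be convex and $\Lambda$-smooth, with $\Lambda=\mu d/16$. Draw $t_1,\dots,t_d$ independently from $\pi$. Put $\hat g=\frac1d\sum_jg_{t_j}$, $\bar g=\sum_t\pi_tg_t$ and $\hat Y=\arg\min(\Psi+\hat g)$. For every fixed $W\in\operatorname{dom}\Psi$,*
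$$\mathbb E\Big[(\Psi+\bar g)(\hat Y)+\frac\mu2\|\hat Y-W\|^2\Big]\le(\Psi+\bar g)(W)+\frac6{\mu d}\sum_t\pi_t\|\nabla g_t(W)\|^2.$$

**Proof** Replace $t_1$ by an independent copy $t'$, and call the new minimizer $\hat Y'$. Put
$$r=\|\hat Y-\hat Y'\|,\qquad n_1=\|\nabla g_{t_1}(\hat Y)\|,\qquad n'=\|\nabla g_{t'}(\hat Y')\|,$$
$$x=g_{t_1}(\hat Y')-g_{t_1}(\hat Y)+g_{t'}(\hat Y)-g_{t'}(\hat Y').$$
Adding the strong convexity inequalities of the two problems gives $x\ge\mu dr^2$. Smoothness gives
$$x\le(n_1+n')r+\Lambda r^2\le(n_1+n')\sqrt{x/(\mu d)}+x/16.$$
Hence $x\le(16/15)^2(n_1+n')^2/(\mu d)$.

By symmetry, $\mathbb Ex=2\mathbb E(\bar g-\hat g)(\hat Y)$, and $n_1,n'$ have the same law. Set $\mathcal E=\mathbb E\|\nabla g_{t_1}(\hat Y)-\nabla g_{t_1}(W)\|^2$. Then
$$\mathbb E(\bar g-\hat g)(\hat Y)\le\frac{3\,\mathbb En_1^2}{\mu d}\le\frac6{\mu d}\Big(\mathcal E+\sum_t\pi_t\|\nabla g_t(W)\|^2\Big).$$

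On the other hand, $-\nabla\hat g(\hat Y)\in\partial\Psi(\hat Y)$. Strong convexity of $\Psi$, together with (4) for each $g_{t_j}$, gives
$$\mathbb E\Big[(\Psi+\hat g)(\hat Y)+\frac\mu2\|\hat Y-W\|^2\Big]+\frac{\mathcal E}{2\Lambda}\le(\Psi+\bar g)(W).$$
Add the last two displays and use $1/(2\Lambda)=8/(\mu d)$. ∎

**Lemma 3 (One exact iteration)** *For fixed PD matrices $X,Y,V$, the solution of (6) satisfies*
$$\mathbb E\Big[\Delta(m(\hat Y))+\frac\mu2\|\hat Y-W^*\|^2\Big]\le(1-\tau-\theta)\Delta(X)+\theta\Delta(V)+\frac\mu2\|Y-W^*\|^2.$$

**Proof** Put $P=m(W^*)$, $D_X=D_\ell(X,P)$ and $D_V=D_\ell(V,P)$. For every $Q$, (4) gives
$$\sum_t\pi_t^{-1}\|\nabla\ell_t(Q)-\nabla\ell_t(P)\|^2\le2S\,D_\ell(Q,P).\tag{11}$$
The error $\zeta=G-\nabla\ell(X)$ has mean zero. By (11), $\mathbb E\|\zeta\|^2\le4S(D_X+D_V)/b$. Since $\tau^2S\le\mu d/32$ and $b\ge d/\theta$,
$$\frac{\tau^2}{2\mu}\mathbb E\|\zeta\|^2\le\frac\theta{16}(D_X+D_V).\tag{12}$$

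Condition on $G$ and apply Lemma 2 at $W=W^*$. Take for $\Psi$ the first three terms of (6), and let $g_t(Y')=\pi_t^{-1}D_{\ell_t}(m(Y'),X)$, which is $\tau^2S$-smooth. By (11), the error term of that lemma is at most $12\tau^2SD_X/(\mu d)\le\frac38D_X$. Up to a constant, $\bar g(Y')=\ell(m(Y'))-\tau\langle\nabla\ell(X),Y'\rangle$. We obtain
$$\begin{aligned}&\mathbb E\Big[\ell(m(\hat Y))+\tau h(\hat Y)+\tau\langle\zeta,\hat Y-Y\rangle+\frac\mu2\|\hat Y-Y\|^2+\frac\mu2\|\hat Y-W^*\|^2\ \Big|\ G\Big]\\&\qquad\le\ell(P)+\tau h(W^*)+\tau\langle\zeta,W^*-Y\rangle+\frac\mu2\|Y-W^*\|^2+\frac38D_X.\end{aligned}$$

The third and fourth terms on the left sum to at least $-\tau^2\|\zeta\|^2/(2\mu)$. Averaging over $G$ and using (12) gives
$$\begin{aligned}&\mathbb E\Big[\ell(m(\hat Y))+\tau h(\hat Y)+\frac\mu2\|\hat Y-W^*\|^2\Big]\\&\qquad\le\ell(P)+\frac12D_X+\theta D_V+\tau h(W^*)+\frac\mu2\|Y-W^*\|^2.\end{aligned}$$
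By the definition of $P$,
$$\ell(P)+\tau D_\ell(W^*,P)+\theta D_V+(1-\tau-\theta)D_X=\tau\ell(W^*)+\theta\ell(V)+(1-\tau-\theta)\ell(X).$$
Since $1-\tau-\theta\ge1/2$, this identity absorbs both error terms. To finish, use $h(m(\hat Y))\le\tau h(\hat Y)+\theta h(V)+(1-\tau-\theta)h(X)$ and subtract $L(W^*)$. ∎

Call $U\ge2$ *admissible* for $(L,W_0)$ if it bounds each of
$$d,\quad S,\quad\alpha,\quad\beta,\quad\mu,\quad1/\mu,\quad\|\nabla f(0)\|,\quad\|W_0\|,\quad\|W^*\|,\quad\Delta(W_0).$$

**Lemma 4 (One epoch)** *If $U$ is admissible, Algorithm 1 has expected cost $O(\mathcal C(U))$. Its iterates are PD, and its output $W^+$ satisfies*
$$\mathbb E\Delta(W^+)\le\frac1{64}\Big(\Delta(W_0)+\frac\mu2\|W_0-W^*\|^2\Big)+\frac1U.$$

**Proof** We have $Y^+\succ\hat Y\succeq0$, and all other iterates are convex combinations of PD matrices.

*Rounding error.* Let $\hat X=m(\hat Y)$. Since $X^+\succeq\hat X$, the barrier is no larger at $X^+$ than at $\hat X$. The function $f$ is $\bar S$-smooth with $\bar S=S+\beta$, so
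$$\Delta(X^+)\le\Delta(\hat X)+\delta\|\nabla f(\hat X)\|+\bar S\delta^2/2.$$
Optimality of $W^*$ gives $D_f(\hat X,W^*)\le\Delta(\hat X)$. Thus (4) implies
$$\|\nabla f(\hat X)\|\le\|\nabla f(W^*)\|+\sqrt{2\bar S\Delta(\hat X)}\le\|\nabla f(W^*)\|+\bar S/2+\Delta(\hat X).$$
Also $\|Y^+-W^*\|^2\le(1+\delta)\|\hat Y-W^*\|^2+2\delta$. Since $\|\nabla f(W^*)\|+\bar S+\mu\le4U^2$, we get
$$\Delta(X^+)+\frac\mu2\|Y^+-W^*\|^2\le(1+\delta)\Big(\Delta(\hat X)+\frac\mu2\|\hat Y-W^*\|^2\Big)+4U^2\delta.$$

*Progress.* Let $\Phi_k=\Delta(X_k)+\Delta(V_k)+\frac\mu2\|Y_k-W^*\|^2$. The snapshot rule gives $\mathbb E\Delta(V^+)=\theta\Delta(X)+(1-\theta)\Delta(V)$. Together with Lemma 3, this yields
$$\mathbb E\Phi_{k+1}\le(1+\delta)\,\mathbb E[\Phi_k-\tau\Delta(X_k)]+4U^2\delta.$$
By induction, for $k\le N$,
$$\mathbb E\Phi_k+\tau\sum_{j<k}\mathbb E\Delta(X_j)\le(1+\delta)^k(\Phi_0+4kU^2\delta)\le2\Phi_0+\frac1U.\tag{13}$$
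The error bound follows from convexity, $\tau N\ge256$, and $\Phi_0=2\Delta(W_0)+\frac\mu2\|W_0-W^*\|^2$.

*Cost.* In (9),
$$\|G+E\|\le\|\nabla f(0)\|+S\|V\|+S\|X-V\|,\qquad|\chi_j'(0)|\le\frac S\mu\|m(0)-X\|.$$
Also $N=O(U)$. The parameter of Lemma B.1 therefore satisfies $J\le U^{O(1)}(1+\|X\|+\|Y\|+\|V\|)$.

By (13), $\mathbb E\|Y_k\|\le U^{O(1)}$. The same bound passes to $X_k$ and $V_k$ by induction. Since $\log^3$ is concave on $[e^2,\infty)$, Jensen's inequality applied to $e^2J$ bounds the expected cost of an implicit step by $O(d^\omega\log^3U)$.

The estimate $G$ and the snapshot gradient have expected cost $O(cb+c\theta T+d^\omega)=O(c\sqrt{Td}+d^\omega)$ per iteration. Initialization and the final comparison cost $O(cT+d^\omega)$. Finally, $N=O(1+\sqrt{K/d})$ and $c\sqrt{Td}\le cT+d^\omega$, so the total is $O(\mathcal C(U))$. ∎

**Proof [Theorem 1]** Call a quantity *polynomial* if it is at most a fixed power of $\Gamma$. All such bounds below are explicit, so the algorithm can compute them.

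Let $W$ be the current iterate, so that $L(W)\le L(I)$. Write
$$\Delta=\Delta(W),\qquad g=\|\nabla L(W)\|,\qquad r=\sqrt{2\Delta/\mu}.$$
If $g=0$, then $W$ is optimal and we keep it. In general, (3) gives $\|W-W^*\|\le r$, and convexity gives $\Delta\le gr$. Hence
$$\|W-W^*\|\le r\le2g/\mu.\tag{14}$$
Applied at $I$, this shows that $\|W^*\|$ and $\Delta(I)$ are polynomial. Then so are $\Delta$ and $\|W\|$. Every sufficiently large polynomial $U$ is thus admissible, and Lemma 4 gives
$$\mathbb E\Delta(W^+)\le\Delta/32+1/U.\tag{15}$$
We now arrange, with polynomial $U$, that
$$\mathbb E\Delta(W^+)\le\Delta/2\qquad\text{whenever }\Delta>\epsilon.\tag{16}$$

*Case 1: $\alpha<\epsilon$.* Here $1/\epsilon\le\Gamma$. Take $U\ge4/\epsilon$ in (15).

In the remaining cases $\alpha\ge\epsilon$, so $1/\alpha\le\Gamma$. Since $\alpha(W^*)^{-1}=\nabla f(W^*)$, we have $W^*\succeq2\sigma I$ for a known $\sigma$ with $1/\sigma$ polynomial. Let $\mathcal B$ be the ball of radius $\sigma$ about $W^*$, and let $B=-\alpha\log\det$. On $\mathcal B$, the third derivative of $B$ has norm at most $2\alpha/\sigma^3$, and $L$ is $M$-smooth with $M=S+\beta+\alpha/\sigma^2$. If $W\in\mathcal B$ then $g\le Mr$, and otherwise $r>\sigma$. Put
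$$Q=1+\frac{10}{\mu\sigma}+\frac{3000\,\alpha}{\mu^2\sigma^3}.$$

*Case 2: $\alpha\ge\epsilon$ and $g>1/Q$.* Then $r\ge\min\{\sigma,1/(MQ)\}$, so $1/\Delta$ is polynomial. A polynomial $U\ge4/\Delta$ in (15) gives (16).

*Case 3: $\alpha\ge\epsilon$ and $g\le1/Q$.* We magnify the residual, as in iterative refinement. Set $s=Qg\in(0,1]$ and
$$\hat L(W+H)=\frac1s\langle\nabla L(W),H\rangle+\frac1{s^2}D_\ell(W+sH,W)+\frac\beta2\|H\|^2+D_B(W+H,W).$$
Up to a constant, $\hat L$ has the form (2) with the same $A_t,\nu,\alpha,\beta$. We run the epoch on $\hat L$ from $W$. If it returns $W+H$, we propose $W+sH$, which is PD by convexity.

To analyze this proposal, define $\bar L(W+sH)=L(W)+s^2\hat L(W+H)$. Then
$$(\bar L-L)(W+H')=s^2D_B(W+H'/s,W)-D_B(W+H',W).$$
Suppose $\|H'\|\le4r$. By (14), $\|H'/s\|\le8/(\mu Q)$ and $\|W-W^*\|\le2/(\mu Q)$, so all points in this expression lie in $\mathcal B$. The quadratic terms cancel, and Taylor's theorem gives
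$$|(\bar L-L)(W+H')|\le\frac{2\alpha}{3\sigma^3}\frac{\|H'\|^3}s\le\frac{512\,\alpha}{3\mu^2\sigma^3Q}\,\Delta\le\frac\Delta{16}.\tag{17}$$
In particular, (17) holds on the ball of radius $3r$ about $W^*$.

A point at distance $r$ from $W^*$ has gap at least $\Delta$, either by (3) or because its objective exceeds $L(I)$. By convexity, a point at distance $3r$ has gap at least $3\Delta$. So $\bar L>\bar L(W)$ on the sphere of radius $3r$, and the closed convex set $\{\bar L\le\bar L(W)\}$ lies inside it. Thus $\bar L$ has a minimizer $\bar W$, and
$$\|\bar W-W\|\le4r,\qquad|\bar L(\bar W)-L(W^*)|\le\Delta/16.$$

It follows that $\hat L$ has a minimizer within $8/(\mu Q)$ of $W$, and that its gap at $W$ is at most $3/(\mu Q^2)$. The gradient of its smooth part at $W$ is $\nabla L(W)/s+\alpha W^{-1}$, whose norm is polynomial. Hence a polynomial $U$ is admissible for $(\hat L,W)$. Since $g\le Mr$ gives $\Delta/s^2\ge\mu/(2M^2Q^2)$, we can also ensure $s^2/U\le\Delta/16$.

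The epoch does not increase $\hat L$, so (17) applies to the proposal. Multiplying the bound of Lemma 4 for $\hat L$ by $s^2$ now gives
$$\mathbb E\Delta(W+sH)\le\frac{2\Delta}{16}+\frac1{64}\Big(\frac{17}{16}\Delta+16\Delta\Big)+\frac\Delta{16}<\frac\Delta2.$$
Let $W^+$ be the better of $W$ and the proposal under $L$. This proves (16).

In every case the expected cost is $O(\mathcal C(\Gamma))$, including $O(cT+d^\omega)$ for evaluating $L$ and $\nabla L$. The gap never increases, so (16) implies
$$\mathbb E\big[\Delta(W^k)\,\mathbf 1\{\Delta(W^k)>\epsilon\}\big]\le2^{-k}\Delta(I).$$
Markov's inequality completes the proof. ∎

## Appendix D. Lower bounds

Both constructions use the squared hinge loss $\phi_t(x)=[1+x]_+^2$, with $E=0$ and $\beta=\mu=1$.

**Proposition 5 (Row-column descent)** *For every $\alpha\in(0,1]$ there is an instance with $d=2$, $T=1$ and $K=2$, and a PD starting point, with the following property. Any sequence of row-column updates that never increases $L$ needs at least $\alpha^{-1/4}/50$ updates to halve the gap.*

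**Proof** Let $\mathbf u=(1,1)/\sqrt2$, $\mathbf v=(1,-1)/\sqrt2$ and $\mathbf q_1=\Delta\mathbf p_1=\mathbf v$. Write
$$W=\alpha^{1/2}x\,\mathbf u\mathbf u^\top+\alpha^{3/4}y\,(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)+\alpha z\,\mathbf v\mathbf v^\top.$$
On the PD cone, $L$ is a constant plus $\alpha\mathcal G$, where
$$\mathcal G=\tfrac12x^2+2z-\log(xz-y^2)+\alpha^{1/2}y^2+\tfrac32\alpha z^2\ \ge\ \big(\tfrac12x^2-\log x\big)+(2z-\log z).$$
The two brackets are at least $1/2$ and $1+\log2$, respectively.

Start at $(x,y,z)=(4,0,\frac12)$, where $\mathcal G\le8.7$. Since $\mathcal G(1,0,\frac12)\le2.6$, halving the gap requires $\mathcal G\le5.65$, which forces $x<3.5$. Throughout the descent $\mathcal G\le8.7$, which forces $0<x,z<5$ and hence $|y|<5$.

The diagonal entries of $W$ are $\frac12(\alpha^{1/2}x+\alpha z)\pm\alpha^{3/4}y$, and a row-column update leaves one of them unchanged. An update therefore changes $\alpha^{1/2}x$ by at most $20\alpha^{3/4}+5\alpha$. So $x$ moves by at most $25\alpha^{1/4}$ per update, and it must move by more than $1/2$ in total. ∎

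**Proposition 6 (Matrix multiplication)** *Let $P,Q\in\mathbb R^{n\times n}$ have norm at most $1$, and let $0<\delta<1/4$. In $O(n^2)$ operations one can build an instance with $d=2n$, $T\le n$, $\alpha=1$ and $K\le1$, such that any $W$ with $\Delta(W)\le\delta^4$ has upper right block $-\frac\delta2PQ+O(\delta^2)$.*

**Proof** Take $\mathbf q_t=(\delta P\mathbf e_t,0)$ and $\Delta\mathbf p_t=(0,Q^\top\mathbf e_t)$. Then $\sum_t\|A_t\|\le\delta$ and $S\le2\delta^2$, and the upper right block of $A=\sum_tA_t$ is $\frac\delta2PQ$.

Since $\langle A_t,I\rangle=0$, we have $\nabla L(I)=\nabla\ell(I)=2A$. Strong convexity gives $\|W^*-I\|\le2\delta$, so $\nabla\ell(W^*)=2A+O(\delta^3)$. Optimality reads $W^*=\psi(-\nabla\ell(W^*))$ with $a=1$, and $\psi(z)=1+z/2+O(z^2)$. Thus $W^*=I-A+O(\delta^2)$. Finally, $\|W-W^*\|\le\sqrt2\,\delta^2$ by strong convexity. ∎
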